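\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\LR}{\mathtt{LR}_{\mathtt{agn}}}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cube}{\mathrm{cube}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Converse to Local Borsuk-Ulam,\\ Coresets, and Agnostic Replicability}
\author{Claude}
\date{Autonomous unpublished manuscript}

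\begin{document}
\maketitle

\begin{abstract}
We prove a converse to the local Borsuk-Ulam theorem and use it to determine how replicable an agnostic learner can be.

For every concept class on $N$ points and every excess error $\varepsilon$, we find the optimal list size of an agnostic list-replicable learner, up to a constant factor in $\varepsilon$ and a $\polylog(N/\varepsilon)$ factor in the size. It is the size of the largest $\varepsilon$-interpolated set, and it is also the optimal size of an $\varepsilon$-coreset. Replicability is thus governed by discrepancy: for halfspaces in $\R^d$, the worst-case list size is $\varepsilon^{-2d/(d+1)}$ up to logarithms. For a finite class on an arbitrary domain, empirical risk minimization with one fixed penalty has a nearly optimal list size and a nearly optimal sample size. As $\varepsilon\to0$, the optimal list size of every class is exactly its affine dimension plus one.

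The underlying topological theorem holds for every seminorm on $\R^N$. It says that, up to the same factors, coordinate spheres are the only obstruction to covering the $\ell_1$-ball by small sets with small overlap. It also implies that sparse approximation can always be made continuous at a polylogarithmic price.
\end{abstract}

\section{Introduction}

A typical topological impossibility proof locates a sphere in the space of inputs and shows that no solution serves two antipodal points. The Borsuk-Ulam theorem then gives a lower bound that grows with the dimension of the sphere. Such a proof says nothing about problems in which no large sphere can be found. They may be easy, or they may be hard for another reason.

Chase, Chornomaz, Moran and Yehudayoff~\cite{CCMY} used a local form of the Borsuk-Ulam theorem to prove lower bounds for replicable learning. Their spheres in the agnostic setting are of the simplest kind: each consists of all noiseless distributions on a fixed finite set of points. We show that these spheres account for essentially all of the difficulty. When they are small, a convex program yields a replicable learner. The main results are Theorems~\ref{t:A} to~\ref{t:E}; other statements carry numbers.

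\paragraph{Replicable Learning.}
The study of replicable learning began with~\cite{ILPS}. A learner is \emph{list-replicable}~\cite{CMY,DPVV} if, for every distribution, its output is very likely to lie in a short list of accurate hypotheses. Most quantitative work concerns the realizable setting, for example~\cite{B25,B26a,B26b,Zhang}.

The agnostic setting is understood qualitatively. Only finite classes admit a list size that is independent of the excess error $\varepsilon$~\cite{CCMY}. A finite list size for each $\varepsilon$ is possible exactly for classes of finite Littlestone dimension, by Blondal, Gao, Hatami and Hatami~\cite{BGHH} and by Hopkins and Moran~\cite{HM}. To our knowledge, no result tells us what the list size of a given class is. We address this question.

\begin{itemize}
\item On a finite domain, the $\gamma$-interpolation dimension of Alon, Gonen, Hazan and Moran~\cite{AGHM} characterizes the optimal list size at every accuracy (Theorem~\ref{t:C}). Consequently, short lists exist if and only if small coresets do. This parallels the role of discrepancy in private query release~\cite{NTZ}.
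\item For a finite class on any domain, a dual dimension gives a similar characterization. The learner is penalized empirical risk minimization (Theorem~\ref{t:D}).
\item The agnostic list-replicability number is exactly the affine dimension plus one (Theorem~\ref{t:E}). This answers the question in~\cite{CCMY} about its best-case and worst-case dependence on the size of the class.
\end{itemize}

\paragraph{Topology and Combinatorics.}
The learners come from two statements that do not mention learning.
\begin{itemize}
\item In any seminorm, the $\ell_1$-ball can be moved continuously, and only slightly, into the set of sparse vectors, unless a coordinate sphere prevents it (Theorem~\ref{t:A}).
\item If a symmetric convex set has no large cube among its coordinate projections, then there is a single ceiling that each of its vectors can touch from below in only a few coordinates (Theorem~\ref{t:B}).
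\end{itemize}

\section{Main Results}

We start with topology and combinatorics and then turn to learning. Throughout, $N\ge2$ and $0<\varepsilon<1$, and $\log$ has base two. The letter $C$ denotes a large universal constant that may change between statements. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero coordinates.

\subsection{Topology}

The \emph{overlap-degree} of a cover is the largest number of its sets that share a point.

\begin{theorem}[Local Borsuk-Ulam {\cite[Theorem A]{CCMY}}]\label{t:LS}
Let $d\ge1$. If $\Sph^d$ is covered by finitely many open sets, none of which contains an antipodal pair, then the overlap-degree is at least $\lceil (d+3)/2\rceil$.
\end{theorem}

Let $B=\{z\in\R^N:\|z\|_1\le1\}$. Fix an arbitrary seminorm $\|\cdot\|$ on $\R^N$, scaled so that $\|z\|\le\|z\|_1$. Let $\cov(\varepsilon)$ be the least overlap-degree of a finite cover of $B$ by relatively open sets, each contained in a $\|\cdot\|$-ball of radius $\varepsilon$.

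\begin{definition}[Interpolation dimension]\label{d:v}
A set $I\subseteq[N]$ is \emph{$\gamma$-interpolated} if $\|z\|\ge\gamma\|z\|_1$ for all $z$ supported on $I$. We write $v(\gamma)$ for the largest size of such a set.
\end{definition}

On the $\ell_1$-sphere of a $\gamma$-interpolated set, antipodal points are at distance at least $2\gamma$. So Theorem~\ref{t:LS} bounds $\cov$ from below in terms of $v$. Our first result reverses this bound.

\begin{mainthm}[Converse to local Borsuk-Ulam]\label{t:A}
Let
\[
k(\varepsilon)=C\cdot\min\Bigl\{\,v\Bigl(\frac{\varepsilon}{C\log N}\Bigr)\log^3N,\quad
v\Bigl(\frac{\varepsilon}{C}\Bigr)\log^7N\,\log\frac2\varepsilon\,\Bigr\}.
\]
\begin{enumerate}
\item There is a continuous map $\nu:B\to4B$ such that, for every $z\in B$, the vector $\nu(z)$ is $k(\varepsilon)$-sparse and $\|z-\nu(z)\|\le\varepsilon$.
\item For every $\gamma>\varepsilon$,
\[
\tfrac12\,v(\gamma)\;<\;\cov(\varepsilon)\;\le\;1+k(\varepsilon/2).
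\]
\end{enumerate}
\end{mainthm}

The important word in the first item is ``continuous''. Let $s(\varepsilon)$ be the least $s$ such that every $z\in B$ is within distance $\varepsilon$ of some $s$-sparse vector in $4B$, with no continuity requirement. Bounds on such quantities are called approximate Carath\'eodory theorems, and their connection with discrepancy is known~\cite{RR}.

\begin{cor}[Continuity is almost free]\label{c:free}
We have $s(\varepsilon)\le k(\varepsilon)$ and $v(8\varepsilon)\le C\,s(\varepsilon)\log(N/\varepsilon)$. In particular, approximations with error $C\varepsilon$ and sparsity $s(\varepsilon)\cdot\polylog(N/\varepsilon)$ can be chosen continuously.
\end{cor}

The Borsuk-Ulam theorem has been a standard lower bound for continuous nonlinear approximation since~\cite{DHM}. The closest general upper bound we know is due to Cohen, DeVore, Petrova and Wojtaszczyk~\cite{CDPW}. They obtain continuous approximation schemes from entropy bounds, sharply in Hilbert spaces and with a polynomial loss in general Banach spaces. Theorem~\ref{t:A} is restricted to the $\ell_1$-ball, but its loss is polylogarithmic in every seminorm.

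\subsection{Combinatorics}

Let $G\subseteq\R^N$ be a nonempty convex set with $G=-G$. Let $\cube(G)$ be the largest size of a set $I$ such that the projection of $G$ to $\R^I$ contains $[-1,1]^I$. Put $\ell=\lfloor\log N\rfloor+1$.

\begin{mainthm}[Few ties]\label{t:B}
There is a vector $w\in[4\ell+4,\,8\ell]^N$ with the following property. If $g\in G$ satisfies $g_x\le w_x+1$ for all $x$, then
\[
|\{x: g_x\ge w_x-1\}|\le 2\,\cube(G)\,\ell^3 .
\]
\end{mainthm}

The same $w$ serves all $g\in G$. It is built by repeated random halving. This idea is borrowed from low-diameter graph decompositions~\cite{LS,MPX}, where random shifts with exponential tails keep the number of near-ties small.

\subsection{Learning Theory}

Let $\cH\subseteq\{\pm1\}^X$ be a nonempty class. For a distribution $\D$ on $X\times\{\pm1\}$, write $L_\D(f)=\Pr_{(x,y)\sim\D}[f(x)\ne y]$, and write $L_S(f)$ for the loss on a sample $S$. A hypothesis $f:X\to\{\pm1\}$ is \emph{$\varepsilon$-optimal} for $\D$ if $L_\D(f)\le\inf_{h\in\cH}L_\D(h)+\varepsilon$.

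\begin{definition}[Agnostic list size~\cite{CCMY}]
A possibly randomized rule $\A$ is an \emph{agnostic $(\varepsilon,L)$-list replicable learner} if for each $\delta>0$ there is an $n$ such that the following holds. Every $\D$ has a list of at most $L$ hypotheses, all $\varepsilon$-optimal for $\D$, that contains $\A(S)$ with probability at least $1-\delta$ when $S\sim\D^n$. The least such $L$ is $\LR(\cH,\varepsilon)$, and $\LR(\cH)=\sup_{\varepsilon>0}\LR(\cH,\varepsilon)$.
\end{definition}

All our lower bounds allow improper learners, and all our learners are proper.

\subsubsection{Finite Domains}

For a finitely supported $z\in\R^X$, define
\[
\|z\|_\cH=\tfrac12\sup_{h,h'\in\cH}\ip{z}{h-h'} .
\]
Let $v_\cH$ be the interpolation dimension of this seminorm. If $\cH=-\cH$, then a set is $\gamma$-interpolated exactly when, for every labeling of it and every distribution on it, some $h\in\cH$ has correlation at least $\gamma$ with the labels. This is the notion of~\cite{AGHM} that is used in~\cite{CCMY}.

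\begin{mainthm}[The optimal list size]\label{t:C}
Let $|X|=N$. For every class $\cH$ and every $\gamma>2\varepsilon$,
\[
\tfrac12\,v_\cH(\gamma)\;<\;\LR(\cH,\varepsilon)\;\le\;1+C\,v_\cH\Bigl(\frac\varepsilon C\Bigr)\log^7N\,\log\frac2\varepsilon .
\]
There is also a learner with excess error $\varepsilon$ and list size at most $1+C\,v_\cH\bigl(\frac{\varepsilon}{C\log N}\bigr)\log^3N$ whose sample size is polynomial in $\vc(\cH)$, $\log N$, $1/\varepsilon$ and $1/\delta$. The lower bound holds on infinite domains as well.
\end{mainthm}

The lower bound is essentially the argument of~\cite{CCMY}. The upper bounds are new.

Some power of $\log N$ is needed. The class of the $m$ coordinate functions on $N=2^m$ points requires lists longer than $m/2$ at $\varepsilon=1/4$, by~\cite[Theorem E]{CCMY}. Yet it has $v_\cH(\gamma)=O(\gamma^{-2}\log m)$, by~\eqref{eq:massart} below.

An \emph{$\varepsilon$-coreset} for $\D$ is a set of labeled examples, with nonnegative weights of total at most $4$, whose weighted losses reproduce every difference $L_\D(h)-L_\D(h')$, for $h,h'\in\cH$, to within $\varepsilon$. For the seminorm $\|\cdot\|_\cH$, the number $s(\varepsilon)$ is the least coreset size that suffices for all $\D$ (see~\eqref{eq:loss}). Denote it by $s_\cH(\varepsilon)$. Theorem~\ref{t:C} and Corollary~\ref{c:free} immediately give the following.

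\begin{cor}[Short lists are equivalent to small coresets]
For every class on $N$ points,
\[
\LR(\cH,\varepsilon)\le1+s_\cH(\varepsilon/C)\cdot\polylog(N/\varepsilon),
\qquad
s_\cH(\varepsilon)\le\LR(\cH,\varepsilon/C)\cdot\polylog(N/\varepsilon).
\]
\end{cor}

Results from discrepancy theory now become results about replicability.

\begin{cor}[VC classes and halfspaces]\label{c:half}
Fix $d\ge2$. If $\cH$ has VC dimension $d$ on $N$ points, or is induced by halfspaces on $N$ points of $\R^d$, then
\[
\LR(\cH,\varepsilon)=O_d\bigl(\varepsilon^{-2d/(d+1)}\log^5N\bigr).
\]
For each $\varepsilon$ there is a set of $O_d(\varepsilon^{-2})$ points in $\R^d$ on which halfspaces require list size $\Omega_d(\varepsilon^{-2d/(d+1)})$.
\end{cor}

\subsubsection{Finite Classes}

A small class may have a huge domain, and then a dual parameter is more informative. Let $v^*_\cH(\gamma)$ be the largest $t$ for which there are $h_0,\ldots,h_t\in\cH$ such that each vector in $[-\gamma,\gamma]^t$ equals $(L_\D(h_0)-L_\D(h_i))_{i=1}^t$ for some $\D$.

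\begin{mainthm}[Penalized ERM is nearly optimal]\label{t:D}
Let $|\cH|=m\ge2$, let $X$ be arbitrary, and let $\gamma>2\varepsilon$. Then
\[
\tfrac12\,v^*_\cH(\gamma)\;<\;\LR(\cH,\varepsilon)\;\le\;C\Bigl(1+v^*_\cH\Bigl(\frac{\varepsilon}{C\log m}\Bigr)\Bigr)\log^3m .
\]
The upper bound is attained by minimizing $L_S(h)+p(h)$ for a fixed function $p:\cH\to\R$, with sample size $O\bigl(\varepsilon^{-2}(\vc(\cH)+\log\frac1\delta)\log^2m\bigr)$.
\end{mainthm}

This sample size is only $O(\log^2m)$ times that of ordinary agnostic learning.

When the excess error tends to zero, the answer becomes exact. Let $\dim(\cH)\in\{0,1,\ldots,\infty\}$ be the dimension of the affine span of $\cH$ in $\R^X$.

\begin{mainthm}[The agnostic list-replicability number]\label{t:E}
Every class satisfies
\[
\LR(\cH)=\dim(\cH)+1 .
\]
If $\cH$ is infinite, then moreover $\LR(\cH,\varepsilon)\ge 1/(4\varepsilon)$ for every $\varepsilon$.
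\end{mainthm}

A class of size $m$ therefore has $\lceil\log m\rceil+1\le\LR(\cH)\le m$. The first bound is attained by any $m$ functions on $\lceil\log m\rceil$ points, and the second by $m$ singletons. For comparison, the realizable number never exceeds $1+\lfloor m/2\rfloor$~\cite{CCMY}.

Our upper bounds require $X$ or $\cH$ to be finite. We do not determine the list size of infinite classes, and we leave this as a question.

\begin{question}
Let $\cH$ be an infinite class of finite Littlestone dimension. Do $\LR(\cH,\varepsilon)$ and $v_\cH(\varepsilon)$ grow with the same exponent as $\varepsilon\to0$?
\end{question}

\section{Proof of Theorem~\ref{t:A}}

This section uses Theorem~\ref{t:B}, whose proof is in Section~\ref{s:B} and relies only on Lemma~\ref{l:dis}.

\subsection{Preliminaries}

Let $K=\{g\in\R^N:\ip gz\le\|z\|\text{ for all }z\}$ be the dual ball. It is compact, convex and symmetric, and $\|z\|=\max_{g\in K}\ip gz$. Comparing support functions shows that $I$ is $\gamma$-interpolated if and only if the projection of $K$ to $\R^I$ contains $[-\gamma,\gamma]^I$. Hence
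\begin{equation}\label{eq:cube}
\cube(\lambda K)=v(1/\lambda)\qquad(\lambda>0).
\end{equation}

Suppose that $\|z\|=\max_{g\in\cN}|\ip gz|$ for a finite set $\cN\subseteq[-1,1]^N$. If $I$ is $\gamma$-interpolated and $\sigma$ is a uniform sign vector on $I$, then the standard bound on a maximum of subgaussian variables gives $\gamma|I|\le\E\|\sigma\|\le\sqrt{2|I|\ln(2|\cN|)}$. Thus
\begin{equation}\label{eq:massart}
v(\gamma)\le2\gamma^{-2}\ln(2|\cN|).
\end{equation}

The next lemma is an instance of the disambiguation theorem of Alon, Hanneke, Holzman and Moran~\cite{AHHM}. We include their argument for completeness.

\begin{lem}\label{l:dis}
Let $G\subseteq\R^N$ be convex and symmetric with $\cube(G)\le t$, and let $a\in\R$. There is a family $\cT_a$ of at most $2^{t\ell^2}$ subsets of $[N]$ such that each $g\in G$ has a set $T\in\cT_a$ with
\[
\{x:g_x\ge a+1\}\subseteq T\subseteq\{x:g_x>a-1\}.
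\]
\end{lem}

\begin{proof}
Associate with $g$ the partial function $p_g$ that equals $1$ where $g_x\ge a+1$, equals $-1$ where $g_x\le a-1$, and is undefined elsewhere. Suppose these functions shatter $I$, and let $g^\sigma$ realize $\sigma\in\{\pm1\}^I$. The vector $u^\sigma=(g^\sigma-g^{-\sigma})/2$ lies in $G$ and satisfies $\sigma_xu^\sigma_x\ge1$ on $I$. So the convex hull of the projections of the $u^\sigma$ has support function at least $\|\cdot\|_1$, and it contains $[-1,1]^I$. Therefore $|I|\le t$, and at most $(N+1)^t\le2^{t\ell}$ sets are shattered.

For a family $P$ of partial functions, let $\mathrm{sh}(P)$ be the number of sets it shatters, and let $P_{x,b}=\{p\in P:p(x)=b\}$. A set shattered by $P_{x,1}$ or $P_{x,-1}$ omits $x$. If both shatter it, then $P$ also shatters its union with $\{x\}$. Hence $\mathrm{sh}(P)\ge\mathrm{sh}(P_{x,1})+\mathrm{sh}(P_{x,-1})$.

Given $g$, start with the whole family $P$ and scan $x=1,\ldots,N$. Let $b$ maximize $\mathrm{sh}(P_{x,b})$, with ties resolved in favor of $1$. If $p_g(x)=-b$, then mark $x$, write $-b$, and replace $P$ by $P_{x,-b}$. Otherwise write $b$ and keep $P$.

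The string written extends $p_g$ and is determined by the marked positions. Each mark at least halves $\mathrm{sh}(P)$, which stays positive because $p_g\in P$. So there are at most $t\ell$ marks, and at most $(N+1)^{t\ell}\le2^{t\ell^2}$ strings arise. Take $T$ to be the set of positions where $1$ was written.
\end{proof}

We also use rounding with a common random shift, a familiar device in replicable algorithms (see, e.g.,~\cite{ILPS}). For $\beta>0$ and $u\in[0,1)$, let $R_u(y)_x=\beta\lfloor y_x/\beta+u\rfloor$.

\begin{lem}\label{l:round}
Let $y$ be $k$-sparse and let $u$ be uniform in $[0,1)$.
\begin{enumerate}
\item $\|R_u(y)-y\|_\infty\le\beta$ and $\|R_u(y)-y\|_1\le k\beta$.
\item $R_u(y)$ takes at most $k+1$ values.
\item $\Pr[R_u(y)\ne R_u(y')]\le\|y-y'\|_1/\beta$ for every $y'$.
\end{enumerate}
\end{lem}

\begin{proof}
Zero coordinates stay zero. Every other coordinate moves by at most $\beta$ and changes its rounded value at most once as $u$ increases. The roundings of $y_x$ and $y'_x$ differ with probability at most $|y_x-y'_x|/\beta$.
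\end{proof}

\subsection{The First Bound}

The map is given by a weighted $\ell_1$-minimization with a small quadratic term, that is, by a weighted elastic net~\cite{ZH}. Theorem~\ref{t:B} supplies the weights.

\begin{lem}\label{l:first}
Let $\lambda=9\ell/\varepsilon$. There is a map $\nu:B\to2B$ such that, for all $z,z'\in B$, the vector $\nu(z)$ is $4\,v(1/\lambda)\,\ell^3$-sparse,
\[
\|z-\nu(z)\|\le\varepsilon,\qquad\text{and}\qquad\|\nu(z)-\nu(z')\|_2^2\le4\lambda\|z-z'\| .
\]
\end{lem}

\begin{proof}
Take $w$ from Theorem~\ref{t:B} for $G=\lambda K$. Let $\nu(z)$ be the unique minimizer over $y\in\R^N$ of the strongly convex function
\[
J_z(y)=\sum_xw_x|y_x|+\lambda\|z-y\|+\tfrac14\|y\|_2^2 .
\]
Write $y=\nu(z)$ and $y'=\nu(z')$.

\emph{Accuracy.} We have $J_z(y)\le J_z(z)\le8\ell+\frac14$. Hence $\|z-y\|\le9\ell/\lambda=\varepsilon$. Since all weights are at least $4\ell+4$, we also get $\|y\|_1\le2$.

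\emph{Sparsity.} Every subgradient of $\|\cdot\|$ lies in $K$. The condition $0\in\partial J_z(y)$ therefore provides $g\in\lambda K$ and $\sigma\in[-1,1]^N$ such that
\[
g_x=w_x\sigma_x+y_x/2\quad\text{for all }x,\qquad \sigma_x=\mathrm{sign}(y_x)\quad\text{if }y_x\ne0 .
\]
As $|y_x|\le2$, we have $|g_x|\le w_x+1$ for all $x$. Moreover $|g_x|\ge w_x$ on the support of $y$. Apply the property of $w$ to $g$ and to $-g$. By~\eqref{eq:cube}, the support has size at most $4\,v(1/\lambda)\,\ell^3$.

\emph{Continuity.} Strong convexity gives
\[
J_z(y')-J_z(y)\ge\tfrac14\|y-y'\|_2^2,\qquad J_{z'}(y)-J_{z'}(y')\ge\tfrac14\|y-y'\|_2^2 .
\]
Add these inequalities and use that $|J_z-J_{z'}|\le\lambda\|z-z'\|$ everywhere.
\end{proof}

\subsection{The Second Bound}

Lemma~\ref{l:first} loses a factor of $\log N$ in the scale. To avoid this, we apply it to an auxiliary seminorm whose interpolation dimension is controlled at all scales by~\eqref{eq:massart}. One application disposes of half of the $\ell_1$-mass, and we then iterate.

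Put $\eta=\varepsilon/2$ and $t=v(\eta/72)$. If $t=0$, then every standard basis vector has seminorm less than $\eta$, and $\nu=0$ works. Assume $t\ge1$ and let $Q=\eta^{-1}K\cap[-1,1]^N$. The support function of this intersection is the infimal convolution
\begin{equation}\label{eq:Q}
|u|_Q:=\max_{g\in Q}\ip gu=\min_{r\in\R^N}\bigl(\eta^{-1}\|u-r\|+\|r\|_1\bigr).
\end{equation}

\emph{A small net.} By~\eqref{eq:cube}, the set $G=72Q$ has $\cube(G)\le t$. Apply Lemma~\ref{l:dis} with each integer $a\in[-72,72]$, and assign to each $g\in G$ a corresponding tuple $(T_a)_a$. If $g_x-g'_x\ge3$, then some such $a$ satisfies $g'_x\le a-1$ and $g_x\ge a+1$, so the tuples of $g$ and $g'$ differ. Choose one vector for each tuple and divide it by $72$. We obtain a set $\cN\subseteq Q$ of size at most $2^{145t\ell^2}$ that is a $\frac1{24}$-net of $Q$ in $\ell_\infty$. The seminorm $|u|_\cN=\max_{g\in\cN}|\ip gu|$ therefore satisfies
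\[
|u|_Q\le|u|_\cN+\tfrac1{24}\|u\|_1 .
\]

\emph{One step.} Apply Lemma~\ref{l:first} to $|\cdot|_\cN$ with error $1/8$, and call the resulting map $\nu_0$. By~\eqref{eq:massart}, the interpolation dimension of $|\cdot|_\cN$ at scale $1/(72\ell)$ is $O(t\ell^4)$. So $\nu_0(z)$ is $O(t\ell^7)$-sparse. The residual $u=z-\nu_0(z)$ has $|u|_\cN\le\frac18$ and $\|u\|_1\le3$, whence $|u|_Q\le\frac14$.

Let $r(z)$ be the unique minimizer of $\eta^{-1}\|u-r\|+\|r\|_1+\|r\|_2^2$. It depends continuously on $z$, by the strong convexity argument used above. Substituting the minimizer of~\eqref{eq:Q} shows that the minimum is at most $\frac14+\frac1{16}<\frac12$. Consequently
\[
z=\nu_0(z)+r(z)+e(z),\qquad\|r(z)\|_1\le\tfrac12,\qquad\|e(z)\|\le\eta/2 .
\]

\emph{Iteration.} Let $z_0=z$ and $z_{j+1}=2r(z_j)\in B$. With $J=\lceil\log(1/\eta)\rceil$, define
\[
\nu(z)=\sum_{j=0}^{J-1}2^{-j}\nu_0(z_j).
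\]
This map is continuous, takes values in $4B$, and is $O(Jt\ell^7)$-sparse. Finally,
\[
\|z-\nu(z)\|=\Bigl\|\sum_{j=0}^{J-1}2^{-j}e(z_j)+2^{-J}z_J\Bigr\|\le\eta+2^{-J}\le\varepsilon .
\]
Together with Lemma~\ref{l:first}, this proves the first item of Theorem~\ref{t:A}.

\subsection{Covers and Sparse Approximation}

\begin{proof}[Proof of the second item of Theorem~\ref{t:A}]
Let $I$ be a $\gamma$-interpolated set of size $t=v(\gamma)$. A ball of radius $\varepsilon<\gamma$ contains no antipodal pair of the $\ell_1$-sphere of $\R^I$. If $t\ge2$, Theorem~\ref{t:LS} gives $\cov(\varepsilon)\ge(t+2)/2$. If $t\le1$, the lower bound is trivial.

For the upper bound, take $\nu$ with error $\varepsilon/2$ and sparsity $k=\lfloor k(\varepsilon/2)\rfloor$, and put $\beta=\varepsilon/(2k+2)$. For $a\in\beta\mathbb Z^N$, let
\[
U_a=\{z\in B:\Pr\nolimits_u[R_u(\nu(z))=a]>0\}.
\]
Only finitely many of these sets are nonempty, because $\nu$ is bounded. The three items of Lemma~\ref{l:round} show, in order, that $U_a$ lies within distance $\varepsilon$ of $a$, that each $z$ lies in at least one and at most $k+1$ of the sets, and that $U_a$ is open.
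\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:free}]
The first inequality follows from Theorem~\ref{t:A}. For the second, let $t=v(8\varepsilon)$ and $s=s(\varepsilon)\le N$. If $s=0$ then $t=0$, so assume $s\ge1$.

By comparing volumes, a $t$-dimensional $\ell_1$-ball contains $2^t$ points at pairwise $\ell_1$-distance at least $1/2$. So $B$ contains $2^t$ points at pairwise $\|\cdot\|$-distance at least $4\varepsilon$. Approximate each by an $s$-sparse vector in $4B$, and round the coordinates toward zero to multiples of $\varepsilon/(2s)$. The total error is at most $3\varepsilon/2$, so the resulting vectors are distinct. Hence $2^t\le\bigl(N(16N/\varepsilon+1)\bigr)^s$, which is the second inequality. Substituting it into the second bound of Theorem~\ref{t:A} gives the last assertion.
\end{proof}

\section{Proof of Theorem~\ref{t:B}}\label{s:B}

Let $t=\cube(G)$. If $t=0$, then $|g_x|<1$ for all $g\in G$ and all $x$, so any $w$ in the stated range works. Assume $t\ge1$, and put
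\[
q=t\ell^2+2,\qquad W_j=8\ell-4j,\qquad a_j=W_j-2 .
\]
Let $\cT_{a_j}$ be the families from Lemma~\ref{l:dis}. We construct sets $[N]=X_0\supseteq X_1\supseteq\cdots\supseteq X_\ell$ such that, for $0\le j<\ell$,
\begin{enumerate}
\item[(i)] $|X_{j+1}|\le|X_j|/2$;
\item[(ii)] $X_{j+1}$ meets every $T\in\cT_{a_j}$ with $|T\cap X_j|\ge q$.
\end{enumerate}
A uniformly random subset of $X_j$ satisfies (i) with probability at least $1/2$. It violates (ii) with probability at most $2^{t\ell^2}2^{-q}=1/4$. So a suitable $X_{j+1}$ exists.

By (i), $X_\ell$ is empty. Define $w_x=W_j$ for $x\in X_j\setminus X_{j+1}$. These values lie in $[4\ell+4,8\ell]$.

Now let $g\in G$ satisfy $g_x\le w_x+1$ for all $x$. Suppose that, for some $j$, at least $q$ points $x\in X_j\setminus X_{j+1}$ satisfy $g_x\ge w_x-1=a_j+1$. They all lie in the set $T\in\cT_{a_j}$ associated with $g$. By (ii), $T$ contains a point $x'\in X_{j+1}$. For this point,
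\[
g_{x'}>a_j-1=W_{j+1}+1\ge w_{x'}+1,
\]
which is a contradiction. So each of the $\ell$ layers contributes at most $q-1\le2t\ell^2$ coordinates. \qed

\section{Proofs of Theorems~\ref{t:C} and~\ref{t:D}}

\subsection{The Lower Bounds}

The two lemmas below follow the method of~\cite{CCMY}.

\begin{lem}\label{l:cover}
Let $\Theta$ be a compact metric space, let $\theta\mapsto\D_\theta$ be continuous in total variation, and suppose $\LR(\cH,\varepsilon)\le L<\infty$. Then $\Theta$ has a finite open cover $\{U_f\}$, indexed by hypotheses, such that each $\theta$ lies in $U_f$ for at most $L$ hypotheses $f$, and each of these is $\varepsilon$-optimal for $\D_\theta$.
\end{lem}

\begin{proof}
Run the learner with $\delta=1/(L+2)$. Let $U_f$ be the set of $\theta$ for which it outputs $f$ with probability greater than $1/(L+1)$. This probability is continuous in $\theta$, so $U_f$ is open. No point lies in $L+1$ of the sets. The sets cover $\Theta$ because $(1-\delta)/L>1/(L+1)$. If $\theta\in U_f$, then $f$ has probability greater than $\delta$, so it belongs to the list of $\D_\theta$. Pass to a finite subcover.
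\end{proof}

Let $\overline\D$ be $\D$ with all labels flipped, so that $L_{\overline\D}=1-L_\D$. The \emph{spread} of $\D$ is $\sup_{h\in\cH}L_\D(h)-\inf_{h\in\cH}L_\D(h)$.

\begin{lem}\label{l:sphere}
Let $(\D_\theta)_{\theta\in\Sph^{t-1}}$ be a continuous family with $\D_{-\theta}=\overline{\D_\theta}$. If every $\D_\theta$ has spread greater than $2\varepsilon$, then $\LR(\cH,\varepsilon)>t/2$.
\end{lem}

\begin{proof}
We may assume $t\ge2$. If $f$ is $\varepsilon$-optimal for both $\D$ and $\overline\D$, then
\[
\sup_{h\in\cH}L_\D(h)-\varepsilon\le L_\D(f)\le\inf_{h\in\cH}L_\D(h)+\varepsilon,
\]
so the spread of $\D$ is at most $2\varepsilon$. Hence no set of the cover from Lemma~\ref{l:cover} contains an antipodal pair, and Theorem~\ref{t:LS} applies.
\end{proof}

For a finitely supported $\D$, let $z_\D(x)=\D(x,1)-\D(x,-1)$. Then $\|z_\D\|_1\le1$ and
\begin{equation}\label{eq:loss}
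L_\D(f)=\tfrac12\bigl(1-\ip{z_\D}f\bigr).
\end{equation}
In particular, the spread of $\D$ is $\|z_\D\|_\cH$.

Conversely, let $z$ be finitely supported with $\|z\|_1\le1$. Let $\D_z$ put mass $|z_x|$ on $(x,\mathrm{sign}\,z_x)$ and divide the remaining mass equally between the two labels of one fixed point. Then $z_{\D_z}=z$ and $\D_{-z}=\overline{\D_z}$, and $\D_z$ is continuous in $z$.

\begin{proof}[Lower bound in Theorem~\ref{t:C}]
Apply Lemma~\ref{l:sphere} to the distributions $\D_z$, where $z$ ranges over the $\ell_1$-sphere of a $\gamma$-interpolated set.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{t:D}]
Let $h_0,\ldots,h_t$ witness $v^*_\cH(\gamma)=t\ge1$. For each $\sigma\in\{\pm1\}^t$, choose $\D^\sigma$ whose vector of loss differences is $\gamma\sigma$. Flipping labels negates this vector, so we can arrange that $\D^{-\sigma}=\overline{\D^\sigma}$. For $\theta$ on the boundary of $[-1,1]^t$, let
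\[
\D_\theta=\sum_\sigma\Bigl(\prod_{i=1}^t\frac{1+\theta_i\sigma_i}2\Bigr)\D^\sigma .
\]
Its vector of loss differences is $\gamma\theta$, so its spread is at least $\gamma$. Apply Lemma~\ref{l:sphere}.
\end{proof}

\subsection{The Upper Bounds}

\begin{proof}[Upper bounds in Theorem~\ref{t:C}]
Apply Theorem~\ref{t:A} to $\|\cdot\|_\cH$ with error $\varepsilon/2$. Let $\nu$ be the resulting map, let $k$ be its sparsity, and put $\beta=\varepsilon/(2k+2)$. For each $a\in\R^X$, fix $h_a\in\cH$ that maximizes $\ip ah$.

\begin{center}
\fbox{\parbox{0.85\textwidth}{
\textbf{The learner.} On input $S$:
\begin{enumerate}
\item Let $\hat z\in B$ be the vector of the empirical distribution of $S$.
\item Draw $u\in[0,1)$ uniformly and compute $a=R_u(\nu(\hat z))$.
\item Output $h_a$.
\end{enumerate}}}
\end{center}

Fix $\D$ and let $z=z_\D$. The list of $\D$ consists of the hypotheses $h_a$ with $a=R_u(\nu(z))$ for some $u$. By Lemma~\ref{l:round}, there are at most $k+1$ such vectors $a$, and each has $\|z-a\|_\cH\le\varepsilon$. For every $h\in\cH$, equation~\eqref{eq:loss} and the choice of $h_a$ give
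\[
L_\D(h_a)-L_\D(h)=\tfrac12\ip z{h-h_a}\le\tfrac12\ip{z-a}{h-h_a}\le\varepsilon .
\]
So every member of the list is $\varepsilon$-optimal.

By Lemma~\ref{l:round} again, the output leaves the list with probability at most $\beta^{-1}\E\|\nu(\hat z)-\nu(z)\|_1$. The map $\nu$ is bounded and uniformly continuous, and $\E\|\hat z-z\|_1\le\sqrt{N/n}$. Thus this probability tends to zero as $n\to\infty$, uniformly in $\D$.

For the claim about the sample size, use the map of Lemma~\ref{l:first}, with $\lambda=18\ell/\varepsilon$. The vector $\nu(\hat z)-\nu(z)$ is $2k$-sparse, so the failure probability is at most
\[
\beta^{-1}\sqrt{8k\lambda\,\E\|\hat z-z\|_\cH}.
\]
Uniform convergence gives $\E\|\hat z-z\|_\cH=O(\sqrt{\vc(\cH)/n})$. By~\eqref{eq:massart} and the bound $|\cH|\le(N+1)^{\vc(\cH)}$, the number $k$ is polynomial in $\vc(\cH)$, $\log N$ and $1/\varepsilon$. So a polynomial $n$ suffices.
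\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{t:D}]
The rule resembles following the perturbed leader~\cite{KV}, except that one perturbation is fixed for all distributions.

Let $\ell=\lfloor\log m\rfloor+1$ and $\lambda=4\ell/\varepsilon$. Let $G\subseteq\R^\cH$ consist of all vectors $\bigl(\lambda(c-L_\D(h))\bigr)_{h\in\cH}$, where $c\in\R$ and $\D$ is any distribution. Mixing distributions shows that $G$ is convex, and flipping labels shows that it is symmetric.

Suppose the projection of $G$ to $\R^I$ contains $[-1,1]^I$, and pick $h_0\in I$. The points of this cube whose $h_0$-coordinate is zero show that $v^*_\cH(1/\lambda)\ge|I|-1$. Hence $\cube(G)\le1+v^*_\cH(1/\lambda)$.

Take $w$ from Theorem~\ref{t:B} and let $p(h)=w_h/\lambda$. Given $\D$, put $c=\min_h(L_\D(h)+p(h))$, and let the list of $\D$ be
\[
\{h\in\cH:L_\D(h)+p(h)\le c+1/\lambda\}.
\]
The vector $g=\lambda(c-L_\D)\in G$ satisfies $g_h\le w_h$ for all $h$, and the list equals $\{h:g_h\ge w_h-1\}$. So the list has at most $2\,\cube(G)\,\ell^3$ members. The values of $w$ differ by at most $4\ell-4$, so each member has excess loss at most $(4\ell-3)/\lambda\le\varepsilon$.

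If $|L_S(h)-L_\D(h)|\le1/(2\lambda)$ for all $h\in\cH$, then every minimizer of $L_S+p$ is in the list. By uniform convergence, $O(\lambda^2(\vc(\cH)+\log\frac1\delta))$ examples ensure this with probability $1-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:half}]
In both cases the class has $O_d(t^d)$ restrictions to any $t$ points. Matou\v{s}ek~\cite{Mat} proved that, under this condition, any $t$ points have a $\pm1$-coloring $\chi$ whose sum over each set $h^{-1}(1)$ is $O_d(t^{1/2-1/(2d)})$ in absolute value. If the $t$ points are $\gamma$-interpolated, then
\[
\gamma t\le\|\chi\|_\cH=O_d(t^{1/2-1/(2d)}).
\]
So $v_\cH(\gamma)=O_d(\gamma^{-2d/(d+1)})$, as observed in~\cite{AGHM}. The second upper bound in Theorem~\ref{t:C} now gives the first claim.

It is also proved in~\cite{AGHM} that the largest set that is $\gamma$-interpolated by halfspaces in $\R^d$ has size $\Theta_d(\gamma^{-2d/(d+1)})$. For $\varepsilon<1/3$, take such a set with $\gamma=3\varepsilon$ as the domain, and apply the lower bound in Theorem~\ref{t:C}. For larger $\varepsilon$ the claim is trivial.
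\end{proof}

\section{Proof of Theorem~\ref{t:E}}

\begin{proof}[Upper bound]
Suppose $r=\dim(\cH)$ is finite. The case $r=0$ is trivial. An affine space of functions of dimension $r$ is parametrized by the values at some $r$ points, so $|\cH|\le2^r$.

Choose an affine basis $h_0,\ldots,h_r\in\cH$, and let $\theta(\D)=(L_\D(h_0)-L_\D(h_i))_{i=1}^r$. The loss is affine in the hypothesis. So each $h\in\cH$ has a vector $\alpha_h\in\R^r$ with $L_\D(h_0)-L_\D(h)=\ip{\alpha_h}{\theta(\D)}$ for all $\D$. Put $\beta=\varepsilon/(2\max_h\|\alpha_h\|_1)$.

The learner computes the empirical value $\hat\theta$ of $\theta(\D)$, rounds it to $a=R_u(\hat\theta)$, and outputs a fixed maximizer of $\ip{\alpha_h}a$. By Lemma~\ref{l:round}, with probability tending to one uniformly in $\D$, the vector $a$ is one of the at most $r+1$ roundings of $\theta(\D)$. Each of these is within $\beta$ of $\theta(\D)$ in $\ell_\infty$, and so yields an $\varepsilon$-optimal hypothesis.
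\end{proof}

\begin{proof}[Lower bound]
We adapt the hemisphere argument of~\cite{B26a} from the sphere to the ball.

Let $1\le r\le\dim(\cH)$ be finite. There is a set $I$ of $r$ points such that the restrictions of $\cH$ to $I$ affinely span $\R^I$. Their convex hull contains a cube $b+[-\gamma,\gamma]^I$ with $\gamma>0$. Fix $\varepsilon<\gamma/2$, and suppose that $L=\LR(\cH,\varepsilon)$ is finite.

Apply Lemma~\ref{l:cover} to the distributions $\D_z$, where $z$ ranges over the $\ell_1$-ball $B_I$ of $\R^I$. Let $\{\varphi_f\}$ be a partition of unity subordinate to the resulting cover, and define
\[
\Phi:B_I\to\R^I,\qquad\Phi(z)=\sum_f\varphi_f(z)\,(f|_I-b).
\]
If $\|z\|_1=1$ and $\varphi_f(z)>0$, then~\eqref{eq:loss} gives
\[
\ip zf\ge\max_{h\in\cH}\ip zh-2\varepsilon\ge\ip zb+\gamma-2\varepsilon .
\]
So whenever $\|y\|_\infty<\gamma-2\varepsilon$, we have $\ip z{\Phi(z)-y}>0$ on the boundary of $B_I$. On this boundary, the straight-line homotopy from $\Phi-y$ to the identity avoids zero. Hence $\Phi-y$ has a zero in $B_I$.

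The image of $\Phi$ therefore has nonempty interior in $\R^I$. It is also contained in finitely many convex hulls of at most $L$ points each. It follows that $L\ge r+1$.
\end{proof}

\begin{proof}[Infinite classes]
Take infinitely many distinct members of $\cH$, and restrict them to a countable set on which they remain distinct. A subsequence converges pointwise there to a function $h_\infty$. We can therefore choose hypotheses $h_1,h_2,\ldots$ and points $x_1,x_2,\ldots$ such that $h_i$ agrees with $h_\infty$ on $x_1,\ldots,x_{i-1}$ and disagrees with it on $x_i$.

By Ramsey's theorem, after passing to a subsequence, the equality $h_j(x_i)=h_\infty(x_i)$ holds either for all $j<i$ or for no $j<i$. Let $I=\{x_1,\ldots,x_t\}$ and $i\le t$. In the first case, $h_i$ and $h_{t+1}$ differ on $I$ exactly at $x_i$. In the second case, the same holds for $h_i$ and $h_{i+1}$. Either way,
\[
\|z\|_\cH\ge\|z\|_\infty\ge\|z\|_1/t\qquad\text{for all $z$ supported on $I$},
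\]
so $v_\cH(1/t)\ge t$.

We may assume $\varepsilon<1/4$. Take $t=\lceil1/(2\varepsilon)\rceil-1$, so that $1/t>2\varepsilon$. The lower bound in Theorem~\ref{t:C} gives $\LR(\cH,\varepsilon)\ge(t+1)/2\ge1/(4\varepsilon)$.
\end{proof}

\end{document}
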